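# A Short Proof of the Risk Bound for Operator-valued Large-margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the dimension free risk bound for similarity learning due to Maurer (2008), with the constant 4 improved to 3. The proof needs neither symmetrization nor the contraction inequality, and no Rademacher averages occur. It rests on the observation that an additional example can displace the most overfitted hypothesis only in favor of one with a larger margin on that example. Averaging over a Poisson sample size turns this observation into a bound on the expected estimation error. The only theorem quoted is the bounded difference inequality.

**Keywords:** learning similarity, margin bounds, leave-one-out arguments, Poissonization

## 1. Introduction

A large-margin classifier is a linear object which is evaluated by a nonlinear loss. For linear functions on a ball in Hilbert space, a dimension free estimate follows from the Cauchy-Schwarz inequality and a variance computation. The work in proving a margin bound lies in getting past the loss. The established method does this in two stages: it introduces random signs by means of a second sample, and then removes the loss from one example after another.

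This paper replaces both stages by a comparison of two maximizers, taken before and after one example is added to the sample.

### 1.1 The Framework

The setting is that of Maurer (2008).

**Assumption 1:** The inputs form a subset $\mathcal X$, of diameter at most 1, of a real separable Hilbert space $H$.

**Assumption 2:** Examples $z=(x,x',r)$ are governed by a Borel probability measure $\rho$ on $\mathcal Z=\mathcal X^2\times\{-1,1\}$. The label $r$ records whether $x$ and $x'$ are similar.

**Assumption 3:** The sample $S=(Z_1,\dots,Z_m)$ consists of $m$ independent draws from $\rho$.

A bounded operator $T$ on $H$ has on the example $z=(x,x',r)$ the *margin*
$$t_T(z)=r\left(1-\|Tx-Tx'\|^2\right).$$
Its risk, and its empirical risk with respect to a loss $\psi:\mathbb R\to\mathbb R$, are
$$R(T)=\rho\{z:t_T(z)\le 0\},\qquad \hat R_\psi(T,S)=\frac1m\sum_{i=1}^m\psi\left(t_T(Z_i)\right).$$

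### 1.2 The Risk Bound

With $\|\cdot\|_2$ denoting the Hilbert-Schmidt norm, we prove the following.

**Theorem 1** *Let $\psi\ge 1_{(-\infty,0]}$ have Lipschitz constant $L$ and let $0<\delta\le1$. With probability greater than $1-\delta$ in $S$, every bounded operator $T$ with $1\le\|T^*T\|_2<\infty$ satisfies*
$$R(T)\le\hat R_\psi(T,S)+\frac{3L\|T^*T\|_2+\sqrt{(1/2)\ln\left(2\|T^*T\|_2/\delta\right)}}{\sqrt m}.$$

This contains Theorem 1 of Maurer (2008), which has $4L$ in place of $3L$ and is stated for operators of finite rank. For $\delta>1$ that theorem is vacuous.

The idea is as follows. Score each example by its margin, rescaled and clipped to $[0,1]$, and select the hypothesis whose empirical score most exceeds its expected score. Adding an example to the sample can only raise the margin of the selected hypothesis on that example. The selection therefore overfits every nondecreasing function of the margin, including the part which the clipping removed. Hence it overfits the clipped margin by no more than it overfits the margin itself, and this is a linear problem.

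Section 2 makes the argument precise for vectors, and Section 3 applies it to operators. Section 4 compares the proof with earlier ones and gives the sources of its ingredients.

## 2. Notation and Preliminary Results

We write $\rho(f)=\int f\,d\rho$ and $t_+=\max\{t,0\}$. The clipping function
$$\phi(t)=\min\{t_+,1\}$$
is nondecreasing and has Lipschitz constant 1. We extend $S$ to an infinite sequence $Z_1,Z_2,\dots$ of independent draws from $\rho$.

### 2.1 Hilbert-Schmidt Operators

The Hilbert-Schmidt operators on $H$ form a separable Hilbert space $\mathcal L_2(H)$, with inner product $\langle A,B\rangle_2=\sum_j\langle Ae_j,Be_j\rangle$ for any orthonormal basis $(e_j)$. For $y\in H$ let $Q_y$ be the operator $w\mapsto\langle w,y\rangle y$. A basis whose first vector is parallel to $y$ shows that
$$\|Q_y\|_2=\|y\|^2\quad\text{and}\quad\langle T^*T,Q_y\rangle_2=\|Ty\|^2\quad\text{whenever }T^*T\in\mathcal L_2(H).\tag{1}$$

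### 2.2 Bounded Differences

**Theorem 2 (McDiarmid, 1989)** *Let $F:\mathcal Z^m\to\mathbb R$ be measurable, and suppose that altering one argument alters $F$ by at most 1. Then for $s>0$*
$$\Pr\{F(S)>\mathbb EF(S)+s\}\le e^{-2s^2/m}.$$

This says nothing about the size of $\mathbb EF(S)$, which is where the difficulty lies.

### 2.3 A Bound for Clipped Linear Functions

Let $V$ be a nonempty set of vectors of norm at most $c$ in a separable Hilbert space $K$. Let $\xi:\mathcal Z\to K$ and $b:\mathcal Z\to\mathbb R$ be measurable, with $\|\xi\|\le L$. For $v\in V$ and $n\ge0$ put
$$u_v(z)=\phi\big(b(z)+\langle v,\xi(z)\rangle\big),\qquad G_n(v)=\sum_{i=1}^nu_v(Z_i)-m\,\rho(u_v).$$
The subtracted term does not depend on $n$, so that $G_{n+1}(v)-G_n(v)=u_v(Z_{n+1})$.

**Lemma 3** *If $N$ is a Poisson variable with mean $m$, independent of the $Z_i$, then*
$$\mathbb E\sup_{v\in V}G_N(v)\le Lc\sqrt m.$$

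**Proof** Each $G_n$ is continuous in $v$, so its supremum may be taken over a countable dense subset of $V$. By monotone convergence we may then assume that $V$ is finite. Order $V$ and let $v_n$ be the first maximizer of $G_n$. It is a symmetric function of $Z_1,\dots,Z_n$. Put $g_v=\langle v,\xi\rangle-u_v$. We claim that
$$g_{v_{n+1}}(Z_{n+1})\ge g_{v_n}(Z_{n+1}).\tag{2}$$
We may suppose that $v_{n+1}\ne v_n$. Of the two inequalities
$$G_{n+1}(v_{n+1})\ge G_{n+1}(v_n),\qquad G_n(v_n)\ge G_n(v_{n+1}),$$
at least one is strict, because the later of the two vectors cannot win a tie. Adding them shows that $u_v(Z_{n+1})$ strictly increases as $v$ passes from $v_n$ to $v_{n+1}$. Since $\phi$ is nondecreasing with Lipschitz constant 1, the number $\langle v,\xi(Z_{n+1})\rangle$ increases by at least as much. This is (2).

Symmetry, (2) and the independence of $v_n$ and $Z_{n+1}$ give
$$\mathbb E\sum_{i=1}^{n+1}g_{v_{n+1}}(Z_i)=(n+1)\,\mathbb E\,g_{v_{n+1}}(Z_{n+1})\ge(n+1)\,\mathbb E\,\rho(g_{v_n}).$$
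The weights $p_n=\Pr\{N=n\}$ satisfy $(n+1)p_{n+1}=mp_n$. Multiply by $p_{n+1}$ and sum over $n\ge0$, which is legitimate as $|g_v|\le Lc+1$. The result is
$$\mathbb E\sum_{i=1}^{N}g_{v_N}(Z_i)\ge m\,\mathbb E\,\rho(g_{v_N}).\tag{3}$$
Let $\mu=\rho(\xi)$ and $D=\sum_{i=1}^N\xi(Z_i)-m\mu$. On inserting the definition of $g_v$, inequality (3) becomes
$$\mathbb E\,G_N(v_N)\le\mathbb E\langle v_N,D\rangle.$$
The right side is at most $c\,(\mathbb E\|D\|^2)^{1/2}$, and conditioning on $N$ yields
$$\mathbb E\|D\|^2=\mathbb E[N]\,\rho\left(\|\xi-\mu\|^2\right)+\mathbb E\left[(N-m)^2\right]\|\mu\|^2=m\,\rho\left(\|\xi\|^2\right)\le mL^2.\qquad\blacksquare$$

## 3. The Bound for Operator-valued Classifiers

It remains to return to the sample size $m$ and to let the radius $c$ vary.

**Proof of Theorem 1** For $c\ge2$ we use Section 2.3 with
$$K=\mathcal L_2(H),\qquad V=\{T^*T:\|T^*T\|_2\le c\},\qquad b(z)=Lr,\qquad\xi(z)=-Lr\,Q_{x-x'}.$$
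By (1) we have $\|\xi\|\le L$ and $u_{T^*T}=\phi(Lt_T)$. Write $F_c=\sup_{v\in V}G_m(v)$.

The assumptions on $\psi$ give $\psi(t)\ge1$ for $t\le0$, and $\psi(t)\ge(1-Lt)_+$ for $t>0$. Thus
$$1_{(-\infty,0]}(t)\le1-\phi(Lt)\le\psi(t)\quad\text{for all }t,$$
and consequently
$$m\left(R(T)-\hat R_\psi(T,S)\right)\le G_m(T^*T)\le F_c\quad\text{whenever }\|T^*T\|_2\le c.\tag{4}$$

For such $T$, (1) also gives $0\le\|Tx-Tx'\|^2\le c$, so $|t_T|\le c$ and $0\le u_{T^*T}\le Lc$. Hence $G_m\le G_N+Lc\,(m-N)_+$ on $V$. As $N$ has mean and variance $m$, we have $\mathbb E(m-N)_+=\frac12\mathbb E|N-m|\le\frac12\sqrt m$. Lemma 3 now shows that $\mathbb EF_c\le\frac32Lc\sqrt m$.

Because $0\le u_v\le1$, altering one example alters $F_c$ by at most 1. By Theorem 2
$$\Pr\left\{F_c>\tfrac32Lc\sqrt m+\sqrt{(m/2)\ln(c/\delta)}\right\}\le\delta/c.$$
Take $c=2,4,8,\dots$. Since $F_c\le m$, these events are empty for large $c$, so their union has probability strictly less than $\sum_{k\ge1}2^{-k}\delta=\delta$. Outside the union, apply (4) to a given $T$ with the power of two satisfying $\|T^*T\|_2<c\le2\|T^*T\|_2$, and divide by $m$. ■

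## 4. Related Work

The theorem, and the use of (1) to regard $T^*T$ as a weight vector, are due to Maurer (2008). His proof follows the method of Koltchinskii and Panchenko (2002) and Bartlett and Mendelson (2002). That method is the simplest earlier route to the result of which we know. It is the one taught by Shalev-Shwartz and Ben-David (2014, Chapter 26) and, recently, by Bandeira et al. (2026).

The two proofs share the bounded difference inequality, a second moment computation and a union bound over dyadic radii. They differ in the reduction to linear functions, for which the established proof needs two further theorems. Symmetrization introduces a second sample and $m$ random signs. The contraction inequality (Ledoux and Talagrand, 1991) then removes the loss. Even its short proofs (Meir and Zhang, 2003; Shalev-Shwartz and Ben-David, 2014) pass through $m$ intermediate processes, with a new pair of maximizers at each step. Lemma 3 does the work of both theorems with one auxiliary integer $N$ and no induction. The same maximizer appears on both sides of (3), so the reduction is a rearrangement of that inequality. The constant improves because the factor 2 of symmetrization is never paid.

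The individual devices are classical. A Poisson sample size was used for empirical processes by Kac (1949); see also van der Vaart and Wellner (1996). The summation leading to (3) is the elementary finite-intensity case of the equation of Mecke (1967); see Last and Penrose (2017, Chapter 4). Its role resembles that of integration by parts in Gaussian comparison inequalities (Chatterjee, 2005). Adding two optimality conditions to obtain monotonicity is familiar from auction theory (Myerson, 1981). Exchanging a training example with a test example underlies leave-one-out and stability bounds (Bousquet and Elisseeff, 2002; Raginsky and Recht, 2026). Those bounds concern the output of a learning algorithm and control how far it moves. Our maximizer may jump across the whole ball, and only the sign of its change in margin is used. We have not seen these devices combined to prove a uniform margin bound.

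Other approaches to margin bounds have different aims. The PAC-Bayesian bound of McAllester (2003) carries a logarithmic factor in the sample size. The tight bounds of Larsen and Schalburg (2025) use Rademacher averages and contraction within a longer argument. Hanneke and Kontorovich (2026) treat the support vector machine in the realizable case.

## 5. Conclusion

The risk bound for operator-valued classifiers follows from the monotonicity (2), the identity $(n+1)p_{n+1}=mp_n$ and the bounded difference inequality. The loss $\psi$ need not be monotone, because every admissible loss dominates a monotone ramp. This is what allows the general contraction inequality to be bypassed. We have not reproved that inequality, nor the data-dependent variant of the risk bound in Maurer (2008, Theorem 13, part 1).

## Appendix A. Notation Table

| Notation | Meaning | Section |
|---|---|---|
| $t_T(z)$ | margin of $T$ on the example $z$ | 1.1 |
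| $R$, $\hat R_\psi$ | risk and empirical risk | 1.1 |
| $\phi$ | clipping to $[0,1]$ | 2 |
| $Q_y$ | the operator $w\mapsto\langle w,y\rangle y$ | 2.1 |
| $u_v$, $g_v$ | clipped score and remainder $\langle v,\xi\rangle-u_v$ | 2.3 |
| $G_n$, $v_n$ | excess score on $n$ examples and its first maximizer | 2.3 |
| $N$ | Poisson variable with mean $m$ | 2.3 |
| $F_c$ | supremum of $G_m$ at radius $c$ | 3 |
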